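\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title{Freezing in the diluted random energy model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The diluted random energy model on $N$ spins has about $N$ clauses of each
arity $d\ge2$, whose tables have independent Gaussian entries with summable
variances $\eps_d$. We ask whether its entropy per spin vanishes at a positive
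temperature, as in Derrida's model. It does not if $d^2\eps_d\to0$, and it
does if $\liminf d^2\eps_d>0$. When $d^2\eps_d\to c\in(0,\infty)$, the entropy
is positive at all inverse temperatures $\beta<2/\sqrt c$. For a class of such
sequences, including $\eps_d=c(d^{-2}+Ld^{-7/3})$ with $L$ large, it vanishes
exactly when $\beta\ge2/\sqrt c$; the matching constant comes from Hardy's
inequality. For $\eps_d\asymp d^{-\alpha}$ with $1<\alpha<2$, the
low-temperature Gibbs measure puts almost all of its mass on a bounded number
of configurations. All these statements remain true when a random $K$-sat
Hamiltonian of any density is added.
\end{abstract}

\section{The model and the statements}

Panchenko's proof of the M\'ezard--Parisi formula \cite{MP} uses a perturbation
called the diluted random energy model (REM). For Hamiltonians containing it,
the companion note \cite{GG} constructs limiting spin laws that satisfy the
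Ghirlanda--Guerra identities and the cavity equations. There a clause of arity
$d$ has variance $\eps2^{-4d}$, so every spin feels a finite field and retains
some entropy at every temperature. The best known feature of Derrida's REM
\cite{Derrida} is that its entropy per spin vanishes below a positive
temperature. The diluted REM is well defined whenever its variances are
summable, and we ask for which variances it freezes in this sense. The
borderline turns out to be $d^{-2}$. For a class of sequences on this
borderline we find the freezing temperature exactly, without computing the
free energy.

Freezing is well understood for hierarchical covariances \cite{BK} and in the
limit $p\to\infty$ of the $p$-spin model \cite{Derrida,GM}. A frozen phase was
predicted for the Ising perceptron in \cite{KM}, and typical solutions of the
symmetric perceptron are known to be isolated \cite{ALS,PX}. Aronow and
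Lopatto \cite{AL} recently used interactions of increasingly high degree, which
act like REMs, to produce any finite number of levels of replica symmetry
breaking. With a single arity, the diluted REM is a version of the NK model
\cite{DL}. We are not aware of an earlier study of how freezing depends on the
tail of the arities.

\subsection{The diluted REM with general variances}

We use the setting of \cite[Section 7]{GG}. The original Hamiltonian
$H_N^{\rm model}$ on $\Sigma_N=\{-1,1\}^N$ is a sum of a Poisson number, with
mean $\lambda N$, of independent copies of a clause
$\theta:\{-1,1\}^K\to\mathbb R$, evaluated at independent uniform indices. We
assume $\E e^{t\|\theta\|_\infty}<\infty$ for all $t$. The value $\lambda=0$
is allowed and gives the diluted REM alone.

Let $\eps_d\ge0$ for $d\ge1$, with $\sum_d\eps_d<\infty$. For each $d\ge2$
take $M_d$ REM clauses of arity $d$, where $M_d$ is Poisson with mean $N$.
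Such a clause $a$ has uniform indices $i_{a,1},\ldots,i_{a,d}$ and a table
$\theta_a$ of $2^d$ centered Gaussian entries of variance $\eps(a)=\eps_d$.
Write $\sigma_{\partial a}=(\sigma_{i_{a,j}})_{j\le d}$. Let $u_i(1),u_i(-1)$
be centered Gaussian with variance $\eps_1/2$; up to an additive constant,
this is the unary field of \cite{GG}. All these variables are independent. Put
\begin{equation}\label{eq:model}
 H_N(\sigma)=H_N^{\rm model}(\sigma)+\sum_{i\le N}u_i(\sigma_i)+X(\sigma),
 \qquad X(\sigma)=\sum_a\theta_a(\sigma_{\partial a}).
\end{equation}
We call the counts and indices of the REM clauses the \emph{graph}. Given the
graph, $X$ is a Gaussian process with variance $\sum_a\eps(a)<\infty$.

For $\beta>0$, let $G_N\propto e^{\beta H_N}$ be the Gibbs measure. Brackets
denote averaging over independent replicas $\sigma^1,\sigma^2,\ldots$ from
$G_N$. With $S$ denoting Shannon entropy, define
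\[
 s_N(\beta)=\frac1N\E S(G_N).
\]
This function is nonincreasing in $\beta$. We say that the model is
\emph{frozen} at $\beta$ if $s_N(\beta)\to0$. Convergence of the free energy
is not assumed.

The sharp upper bounds use the following condition on the original model.
\begin{itemize}
\item[(R)] For each $N$ and $i\le N$, the restrictions of $H_N^{\rm model}$ to
$\{\sigma_i=1\}$ and $\{\sigma_i=-1\}$, as random functions of the other
spins, are conditionally i.i.d.\ given some $\sigma$-algebra.
\end{itemize}
This is trivial for $\lambda=0$. It holds for random $K$-sat: given the
clauses not containing $i$, the clauses that can be violated only when
$\sigma_i=1$ and those that can be violated only when $\sigma_i=-1$ form two
independent Poisson processes with the same law. It fails for diluted
$K$-spin clauses. Under (R), the whole Hamiltonian $H_N$ has the same
property, because a REM clause containing $i$ uses disjoint sets of table
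entries for the two values of $\sigma_i$.

\subsection{The freezing threshold}

\begin{theorem}[The borderline decay]\label{thm:border}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta^2\limsup_d d^2\eps_d<4$, then $\liminf_Ns_N(\beta)>0$.
\item[(b)] If {\rm(R)} holds and $\liminf_d d^2\eps_d>0$, then the model is
frozen at all large $\beta$. Without {\rm(R)}, the same is true if
$\liminf_d d^2\eps_d/\log d>0$.
\end{enumerate}
\end{theorem}

The constant $4$ is optimal.

\begin{theorem}[The freezing temperature]\label{thm:exact}
Assume {\rm(R)} and $d^2\eps_d\to c\in(0,\infty)$.
\begin{enumerate}
\item[(a)] There is an absolute constant $L_0$ with the following property.
If, for some $L\ge L_0$,
\begin{equation}\label{eq:class}
 Ld^{-7/3}\le\frac{\eps_d}c-\frac1{d^2}\le2Ld^{-7/3}\qquad(d\ge2),
\end{equation}
then the model is frozen at $\beta$ if and only if $\beta\ge2/\sqrt c$.
\item[(b)] Without \eqref{eq:class}, the model is frozen at any given
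$\beta>2/\sqrt c$ once the variance $\eps_1$ of the unary field is large
enough.
\end{enumerate}
\end{theorem}

In (a) the threshold depends neither on the unary field nor on the original
model. For $K$-sat it is the same for every $K$ and every clause density. We
do not know whether the same threshold holds for $\eps_d=c/d^2$ without a
unary field.

For slower decay the freezing is visible in the weights of single
configurations. The next result does not need (R).

\begin{theorem}[Condensation]\label{thm:cond}
Let $1<\alpha<2$, and let $d^\alpha\eps_d$ be bounded above and below by
positive constants for $d\ge2$. If the model is frozen at $\beta_0$, then for
all $\beta>\beta_0$ and $n\ge1$,
\begin{equation}\label{eq:cond}
 \limsup_N\E\la(1-G_N(\sigma))^n\ra
 \le\prod_{j=1}^n\Bigl(1-\frac{1-\beta_0/\beta}j\Bigr).
\end{equation}
In particular, $\liminf_N\E\sum_\sigma G_N(\sigma)^2\ge1-\beta_0/\beta$, and
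the expected mass of the $n$ heaviest configurations tends to one as
$N\to\infty$ and then $n\to\infty$.
\end{theorem}

Such a $\beta_0$ exists by Theorem~\ref{thm:border}(b). For Derrida's REM with
critical inverse temperature $\beta_0$, \eqref{eq:cond} is an equality.

Section~\ref{sec:lower} proves Theorem~\ref{thm:border}(a).
Sections~\ref{sec:Hardy} and~\ref{sec:cost} bound the entropy from above by
comparing the one-site entropies with the correlations created by the clauses.
Section~\ref{sec:sum} deduces Theorems~\ref{thm:border}(b)
and~\ref{thm:exact}, and Section~\ref{sec:cond} proves Theorem~\ref{thm:cond}.

Throughout, $\sigma\oplus A$ is the configuration $\sigma$ with the spins in
$A$ reversed. Let $W(A)$ be twice the sum of the supremum norms of the unary
fields in $A$ and of the original clauses meeting $A$. It bounds the change in
$H_N-X$ when $A$ is reversed. By the exponential formula for Poisson sums,
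\begin{equation}\label{eq:W}
 \E e^{tW(A)}\le e^{C_t|A|}\qquad(t>0).
\end{equation}

\section{Positive entropy}\label{sec:lower}

In this section $\beta^2\limsup d^2\eps_d<4$. Fix $\gamma$ with
$\frac14\beta^2\limsup d^2\eps_d<\gamma<1$. Let $D$ be a large integer, let
$X_{\le D}$ be the sum of the REM clauses of arity at most $D$, and put
\[
 \Delta_i(\sigma)=X_{\le D}(\sigma\oplus\{i\})-X_{\le D}(\sigma).
\]
Call $i$ \emph{soft} for $\sigma$ if $|\Delta_i(\sigma)|\le2$. We show that,
with probability bounded away from zero, there are many more than $N/D$ soft
sites and any $N/D$ of them can be reversed at a small cost.

\begin{lemma}[Soft sites]\label{lem:soft}
For large $D$ and all $i\le N$, we have
$\E\la\one\{i\text{ is soft}\}\ra\ge2D^{-\gamma}$.
\end{lemma}
\begin{proof}
Condition on the graph. The clauses of $X_{\le D}$ containing $i$ add up to
$Y_{\sigma_i}$, where $Y_+$ and $Y_-$ are i.i.d.\ Gaussian processes indexed by
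the other spins. Their sum and difference are independent. Hence $H_N=H'+U$,
where $U=-\Delta_i/2$ is a centered Gaussian process independent of $H'$. Its
variance $v$ does not depend on $\sigma$, and
$\E v\le\frac12\sum_{2\le d\le D}d\eps_d$.

Let $G'$ be the Gibbs measure of $H'$. Then
\[
 \la\one\{i\text{ is soft}\}\ra=\sum_\sigma G'(\sigma)
 \frac{e^{\beta U(\sigma)}\one\{|U(\sigma)|\le1\}}
      {\sum_\tau G'(\tau)e^{\beta U(\tau)}}.
\]
Given $H'$ and $U(\sigma)\in[-1,1]$, each $U(\tau)$ has mean at most one and
variance at most $v$. The denominator therefore has conditional mean at most
$e^{\beta+\beta^2v/2}$. By Jensen's inequality,
\[
 \E\la\one\{i\text{ is soft}\}\ra
 \ge C^{-1}e^{-2\beta}\,\E\bigl[(1+v)^{-1/2}e^{-\beta^2v/2}\bigr].
\]
The function of $v$ on the right is convex and decreasing, so we may replace
$v$ by $\frac12\sum_{2\le d\le D}d\eps_d$. The choice of $\gamma$ finishes the
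proof.
\end{proof}

\begin{lemma}[Reversing many spins]\label{lem:flip}
Let $N\ge D$ and $|A|=k=\lfloor N/D\rfloor$, and put
\[
 R_A(\sigma)=H_N(\sigma\oplus A)-H_N(\sigma)-\sum_{i\in A}\Delta_i(\sigma).
\]
For each $t>0$, we have $\E\la e^{-tR_A}\ra\le e^{C_tk}$, where $C_t$ does not
depend on $D$, $N$ or $A$.
\end{lemma}
\begin{proof}
Let $n_a$ be the number of sites of $A$ occurring in the REM clause $a$. Put
$\nu_a=n_a\one\{n_a\ge2\}$ if its arity is at most $D$, and $\nu_a=1$
otherwise. Set $Q=\sum_a\eps(a)\nu_a^2$. The contribution of $a$ to
$R_A(\sigma)$ is a linear combination of entries of $\theta_a$ whose
coefficients have absolute sum at most $2\nu_a$. Let $R'(\sigma)$ be the sum
of these contributions. Given the graph, it has variance at most $4Q$, and its
covariance with each $X(\tau)$ is at most $2Q$ in absolute value.

Let $\E'$ average only the REM tables. For fixed $\sigma$, weighting by
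$e^{-tR'(\sigma)}$ shifts $X$ by a function of supremum norm at most $2tQ$.
Thus
\[
 \E'\bigl[G_N(\sigma)e^{-tR'(\sigma)}\bigr]
 \le e^{(2t^2+4\beta t)Q}\,\E'G_N(\sigma).
\]
Sum over $\sigma$ and use $R_A\ge R'-W(A)$ to get
$\E\la e^{-tR_A}\ra\le\E e^{tW(A)}\,\E e^{(2t^2+4\beta t)Q}$.

The variable $Q$ is a Poisson sum of terms bounded by
$C_0=\sup_{d\ge2}d^2\eps_d$. Since $n^2\le2n(n-1)$ for $n\ge2$,
\[
 \E Q\le2N\sum_{2\le d\le D}\eps_dd^2(k/N)^2+N\sum_{d>D}\eps_d
 \le3C_0N/D\le6C_0k.
\]
The exponential formula for Poisson sums and \eqref{eq:W} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:border}(a)]
Put $\eta=(1-\gamma)/(2\beta)$ and $t=2/\eta$. Consider the joint law of the
disorder and a Gibbs sample $\sigma$. By Lemma~\ref{lem:flip}, the probability
that $R_A(\sigma)\le-\eta k\log D$ for some $A$ of size $k$ is at most
$(2eD)^ke^{C_tk}D^{-2k}$. This tends to zero for a large fixed $D$. By
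Lemma~\ref{lem:soft}, there are at least $ND^{-\gamma}$ soft sites with
probability at least $D^{-\gamma}$. In that case at least $D^{(1-\gamma)k}$
sets of size $k$ consist of soft sites. So, with probability at least
$D^{-\gamma}-o(1)$,
\[
 -\log G_N(\sigma)=\log\sum_Ae^{\beta(H_N(\sigma\oplus A)-H_N(\sigma))}
 \ge k\bigl((1-\gamma-\beta\eta)\log D-2\beta\bigr)\ge k,
\]
provided $D$ is large. The left side is always nonnegative and has mean
$Ns_N(\beta)$. Hence $\liminf s_N(\beta)\ge D^{-1-\gamma}$.
\end{proof}

\section{The one-site entropy inequality}\label{sec:Hardy}

The entropy of a nearly deterministic spin exceeds its variance by a
logarithmic factor. Under (R), this factor disappears on averaging the
disorder.

\begin{lemma}[Entropy and variance]\label{lem:Hardy}
Assume {\rm(R)}. For every site $i$ and every fixed set of sites $I$, the
conditional entropy and conditional variance under $G_N$ satisfy
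\begin{equation}\label{eq:Hardy}
 \E S(\sigma_i\mid\sigma_I)\le\E\la\Var(\sigma_i\mid\sigma_I)\ra.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $i\notin I$. Fix $\tau\in\{-1,1\}^I$. Let $Z_\pm$ be the
partition function restricted to $\sigma_i=\pm1$, and let $z_\pm$ be its part
with $\sigma_I=\tau$. The pairs $(z_+,Z_+)$ and $(z_-,Z_-)$ are i.i.d.\ given
a $\sigma$-algebra $\mathcal F$. Multiplied by $Z_++Z_-$, the contributions of
$\tau$ to the entropy and to the variance are respectively
\begin{align*}
 z_+\log\frac{z_++z_-}{z_+}+z_-\log\frac{z_++z_-}{z_-}
 &=\int_0^\infty\frac{(1-e^{-tz_+})(1-e^{-tz_-})}{t^2}\,dt,\\
 \frac{4z_+z_-}{z_++z_-}&=4\int_0^\infty z_+e^{-tz_+}\,z_-e^{-tz_-}\,dt.
\end{align*}
To check the first identity, note that both sides vanish on the axes and have
mixed derivative $1/(z_++z_-)$. Now write
$(Z_++Z_-)^{-1}=\int_0^\infty e^{-yZ_+}e^{-yZ_-}\,dy$, and define
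\[
 f_y(t)=\E\bigl[(1-e^{-tz_+})e^{-yZ_+}\bigm|\mathcal F\bigr].
\]
By Tonelli's theorem, the two contributions have conditional expectations
\[
 \int_0^\infty\!\!\int_0^\infty\frac{f_y(t)^2}{t^2}\,dt\,dy
 \qquad\text{and}\qquad
 4\int_0^\infty\!\!\int_0^\infty f_y'(t)^2\,dt\,dy.
\]
Hardy's inequality \cite[Theorem 327]{HLP} states that
$\int_0^\infty f^2/t^2\le4\int_0^\infty(f')^2$ for absolutely continuous $f$
with $f(0)=0$. Apply it to each $f_y$, take expectations, and sum over $\tau$.
\end{proof}

\section{The entropy cost of the clauses}\label{sec:cost}

For a law $p$ on a finite product space, with marginals $p_j$, let
$T(p)=\sum_jS(p_j)-S(p)\ge0$. This is the relative entropy of $p$ with respect
to the product of its marginals. We show that each REM clause lowers the
entropy by the value of $T$ at its spins, and then estimate this value. Fix an
integer $D\ge2$.

\subsection{Pinning}

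We first remove long-range correlations by the pinning argument of
\cite{Montanari,COP}. Let $I_0,I_1,\ldots$ be independent uniform sites and
$h_r=\E S(\sigma_{I_0}\mid\sigma_{I_1},\ldots,\sigma_{I_r})$, where the entropy
is computed under $G_N$ with the sites fixed. The sequence $h_r$ is
nonincreasing in $[0,\log2]$. Thus some $r\le\sqrt N$ has
$h_r-h_{r+D}\le D/\sqrt N$.

Sample the spins at $I_1,\ldots,I_r$ from $G_N$, and let $\mu$ be $G_N$
conditioned on their values. From now on $\E$ includes this sampling. Write
$\mu_i$, $\mu_{i_1\ldots i_d}$ and $\mu_{\partial a}$ for the marginals of
$\mu$. For $d\le D$ and fresh independent uniform sites $i_1,\ldots,i_d$, the
chain rule gives
\begin{equation}\label{eq:pin}
 \E S(G_N)\le\E S(\mu)+\sqrt N,\qquad
 \E T(\mu_{i_1\ldots i_d})=\sum_{j<d}(h_r-h_{r+j})\longrightarrow0.
\end{equation}
By Pinsker's inequality, the total variation distance between
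$\mu_{i_1\ldots i_d}$ and the product of its marginals tends to zero in $L^2$.

\subsection{A first moment bound}

The next lemma is the counting argument behind the edge--vertex entropy
inequality \cite{Bowen,BS}. We apply it to many replicas of one state, an idea
used by Subag for spherical models \cite{Subag}.

\begin{lemma}[Subtracting the clauses]\label{lem:count}
With $a$ running over the REM clauses of arity at most $D$,
\[
 \E S(\mu)\le\E\sum_iS(\mu_i)-\E\sum_aT(\mu_{\partial a})+o(N).
\]
\end{lemma}
\begin{proof}
Fix $k\ge1$, and regard $k$ configurations as a labeling $Y=(Y_i)_{i\le N}$
with $Y_i\in\{-1,1\}^k$. Let $\rho$ be the empirical law of the labels. Let
$\rho_d$ be the empirical law of $(Y_{i_{a,j}})_{j\le d}$ over the clauses of
arity $d$, with marginals $\rho_{d,j}$. Put
\[
 \mathcal E(Y)=NS(\rho)+\sum_{d=2}^DM_d
 \Bigl(S(\rho_d)-\sum_{j\le d}S(\rho_{d,j})\Bigr).
\]
Condition on the counts $M_d$. For fixed $Y$, the probability that the labels
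$Y_{i_{a,j}}$ take prescribed values $x_{a,j}$ is
$\prod_{a,j}\rho(x_{a,j})\le\exp(-\sum_{d,j}M_dS(\rho_{d,j}))$. The number of
pairs $(Y,x)$ with given $\rho,\rho_2,\ldots,\rho_D$ is at most
$\exp(NS(\rho)+\sum_dM_dS(\rho_d))$. Hence the conditional mean of
$\sum_Ye^{-\mathcal E(Y)}$ is at most the number of possible empirical laws,
which is polynomial in $N$ and the counts. The Gibbs variational principle and
Jensen's inequality give
\begin{equation}\label{eq:count}
 k\,\E S(\mu)\le\E\,\mu^{\otimes k}(\mathcal E)
 +\E\log\sum_Ye^{-\mathcal E(Y)}
 \le\E\,\mu^{\otimes k}(\mathcal E)+o(N).
\end{equation}

Now let $Y\sim\mu^{\otimes k}$. By concavity, replacing $\rho$ and $\rho_d$ by
their means can only increase the expected positive terms of $\mathcal E$. In
the negative terms the same replacement costs $o(N)$. Indeed, if $n_i$ counts
the clauses of arity $d$ with $i_{a,j}=i$, then each coordinate of
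$\rho_{d,j}$ has variance at most
\[
 \frac k{M_d^2}\sum_{i,i'}n_in_{i'}\|\mu_{ii'}-\mu_i\otimes\mu_{i'}\|_{\rm TV}
 \le\frac{k\sum_in_i^2}{M_d^2}
 \Bigl(\sum_{i,i'}\|\mu_{ii'}-\mu_i\otimes\mu_{i'}\|_{\rm TV}^2\Bigr)^{1/2}.
\]
This tends to zero in probability by \eqref{eq:pin}, since
$\E\sum_in_i^2=O(N)$.

Each of the mean laws is an average of measures $p^{\otimes k}$, where $p$
runs over the $\mu_i$, the $\mu_{\partial a}$, or the $\mu_{i_{a,j}}$. The
entropy of such a mixture equals $k$ times the average of $S(p)$, plus the
mutual information between $p$ and the sample. The histogram of the sample is
a sufficient statistic, so this information lies between $0$ and
$2^D\log(k+1)$. Substitute these bounds in \eqref{eq:count}, divide by $kN$,
and let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{A fresh clause}

Let $b\ge0$ and $w(x)=\exp(\sqrt b\,g_x-b/2)$ for $x\in\{-1,1\}^d$, where the
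$g_x$ are independent standard Gaussians. For laws $p,\bar p$ on $\{-1,1\}^d$,
put $p^w=wp/p(w)$ and
\[
 \Lambda_b(p,\bar p)=\E\Bigl[\frac{p(w)}{\bar p(w)}\,T(p^w)\Bigr].
\]
This function is nonnegative and, by dominated convergence, continuous in
$(p,\bar p)$. We need an estimate whose error does not depend on $d$.

\begin{lemma}[Correlation created by one table]\label{lem:table}
Let $p$ be a product measure, and let $P$ be the probability that two
independent samples from $p$ differ in at least two coordinates. For an
absolute constant $C_*$ and every $\bar p$,
\[
 \Lambda_b(p,\bar p)\ge\frac b2P-C_*b^{3/2}.
\]
\end{lemma}
\begin{proof}
We may assume $b\le1$. For any law $q$, the variable $z=q(w)$ has mean one.
With $\kappa=\sum_xq(x)^2$, independence and Jensen's inequality give
\begin{equation}\label{eq:moments}
 \E(z-1)^2=(e^b-1)\kappa,\qquad\|z-1\|_4^2\le Cb\kappa,\qquad
 \|z^{-1}-1\|_2\le\|z-1\|_4\|z^{-1}\|_4\le C\sqrt b.
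\end{equation}

Now let $z=p(w)$. Let $z_j(\pm1)$ be the average of $w$ over the other
coordinates when coordinate $j$ equals $\pm1$. Write
$\Ent_q(f)=q(f\log f)-q(f)\log q(f)$. Since $p$ is a product measure,
\begin{equation}\label{eq:zT}
 zT(p^w)=\Ent_p(w)-\sum_j\Ent_{p_j}(z_j).
\end{equation}
Put $\delta_j=2p_j(1)p_j(-1)$. The values of $\kappa$ for $z$ and for
$z_j(\pm1)$ are $\kappa_0=\prod_l(1-\delta_l)$ and
$\kappa_j=\prod_{l\ne j}(1-\delta_l)$. By Taylor's theorem,
\[
 z\log z-z+1\le\frac{(z-1)^2}{2\min(z,1)},\qquad
 \Ent_{p_j}(z_j)\le
 \frac{\delta_j\,(z_j(1)-z_j(-1))^2}{4\min(z_j(1),z_j(-1))}.
\]
The variables $z_j(1)$ and $z_j(-1)$ are independent. Using
$1/\min(y,y')\le1+|1/y-1|+|1/y'-1|$, Cauchy--Schwarz and \eqref{eq:moments},
we get
\[
 \E z\log z\le\frac b2\kappa_0(1+C\sqrt b),\qquad
 \E\Ent_{p_j}(z_j)\le\frac b2\delta_j\kappa_j(1+C\sqrt b).
\]
Also $\E\,p(w\log w)=b/2$ and $\kappa_0+\sum_j\delta_j\kappa_j=1-P$. Thus
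\eqref{eq:zT} has mean at least $bP/2-Cb^{3/2}$.

Finally, $0\le zT(p^w)\le p(w\log w-w+1)$, and the right side has $L^2$ norm
at most $Cb$. By the last bound in \eqref{eq:moments}, dividing by $\bar p(w)$
changes the mean by at most $Cb^{3/2}$.
\end{proof}

\subsection{The upper bound on the entropy}

Let $P_d(\delta)$ be the probability that a binomial variable with parameters
$d$ and $\delta$ is at least two. Define
\begin{equation}\label{eq:Theta}
 b_d=\beta^2\eps_d,\qquad
 \Theta_\beta(\delta)=\sum_{d\ge2}
 \Bigl(\frac{b_d}2P_d(\delta)-C_*b_d^{3/2}\Bigr)_+.
\end{equation}
The series converges uniformly. Put $\psi(\delta)=2\delta$ if (R) holds, and
let $\psi$ be the binary entropy function otherwise.

\begin{proposition}[A criterion for freezing]\label{prop:upper}
We have
\begin{equation}\label{eq:upper}
 \limsup_Ns_N(\beta)\le
 \sup_{0\le\delta\le1/2}\bigl(\psi(\delta)-\Theta_\beta(\delta)\bigr).
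\end{equation}
If $\delta_0\le1/2$ and some disorder-dependent Hamming ball of radius
$\delta_0N/2$ has expected Gibbs mass tending to one, the supremum can be
restricted to $[0,\delta_0]$.
\end{proposition}
\begin{proof}
Let $\delta=N^{-1}\sum_i2\mu_i(1)\mu_i(-1)\le1/2$. This is the mean normalized
Hamming distance between two samples from $\mu$. We claim that
\[
 \frac1N\E\sum_iS(\mu_i)\le\E\psi(\delta).
\]
Under (R), this is Lemma~\ref{lem:Hardy}, applied conditionally on the pinned
sites. Otherwise it follows from the concavity of the binary entropy and
$\min(p,1-p)\le2p(1-p)$.

Next add a fresh clause of arity $d\le D$, with normalized Boltzmann factor
$w$. Let $p$ and $\bar p$ be the laws of its spins under $\mu$ and $G_N$ before
the addition. The clause multiplies the probability of the pinned values by
$p(w)/\bar p(w)$, and it turns $p$ into $p^w$. The Mecke formula for the
Poisson process of clauses therefore gives
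\[
 \frac1N\E\sum_{a\text{ of arity }d}T(\mu_{\partial a})
 =\E\Lambda_{b_d}(p,\bar p).
\]
By \eqref{eq:pin} and uniform continuity, replacing $p$ by the product of its
marginals costs $o(1)$. After this replacement, averaging the probability $P$
of Lemma~\ref{lem:table} over the fresh indices gives $P_d(\delta)$. Since
$\Lambda_{b_d}\ge0$, the last display is at least
$\E(b_dP_d(\delta)/2-C_*b_d^{3/2})_+-o(1)$.

Insert both estimates in Lemma~\ref{lem:count} and use \eqref{eq:pin}:
\[
 s_N(\beta)\le\E\bigl(\psi(\delta)-\Theta_\beta(\delta)\bigr)
 +\sum_{d>D}b_d+o(1).
\]
Let $N\to\infty$ and then $D\to\infty$ to get \eqref{eq:upper}. For the last
assertion, the ball has the same expected mass under $\mu$ as under $G_N$.
Hence $(\delta-\delta_0)_+\to0$ in probability, and
$\psi-\Theta_\beta$ is continuous.
\end{proof}

\section{The freezing temperature}\label{sec:sum}

It remains to compare $\Theta_\beta$ with $\psi$. Since
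$P_d'(\delta)=d(d-1)\delta(1-\delta)^{d-2}$,
\begin{equation}\label{eq:soliton}
 \sum_{d\ge2}\frac{P_d(\delta)}{d(d-1)}=\delta,\qquad
 \frac{P_d(\delta)}{d(d-1)}\le\frac{\delta^2}2.
\end{equation}
Thus, for $b_d=4/(d(d-1))$, the main term of \eqref{eq:Theta} equals the bound
$2\delta$ from Hardy's inequality at every $\delta$. The weights $1/(d(d-1))$
are those of Luby's ideal soliton distribution \cite{Luby}. We also use
\begin{equation}\label{eq:kappa}
 P_d(\delta)\ge P_d(1/d)\ge\kappa_*\qquad(d\ge1/\delta)
\end{equation}
for an absolute constant $\kappa_*>0$. This holds because $P_d(1/d)$ is
positive and tends to $1-2/e$.

\begin{proof}[Proof of Theorem~\ref{thm:border}(b)]
Choose $b_*>0$ with $C_*\sqrt{b_*}\le\kappa_*/4$. By \eqref{eq:kappa}, each
$d\ge1/\delta$ with $b_d\le b_*$ contributes at least $\kappa_*b_d/4$ to
$\Theta_\beta(\delta)$. The number $n(\beta)$ of arities with $b_d>b_*$ is
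$o(\beta^2)$, because
$n(\beta)b_*/\beta^2\le\sum_d\min(\eps_d,b_*/\beta^2)\to0$.

Suppose $\eps_d\ge c/d^2$ for $d\ge d_0$, with $c>0$, and put
$m=\max(\lceil1/\delta\rceil,2n(\beta),d_0)$. At least half of the arities in
$[m,2m)$ have $b_d\le b_*$. Hence
\[
 \Theta_\beta(\delta)\ge\frac{\kappa_*c\beta^2}{32m}\ge A(\beta)\delta
 \qquad(0<\delta\le1/2),
\]
where $A(\beta)\to\infty$ as $\beta\to\infty$. Under (R),
Proposition~\ref{prop:upper} gives freezing once $A(\beta)\ge2$. If
$\eps_d\ge cd^{-2}\log d$ for $d\ge d_0$, the same argument gives
$\Theta_\beta(\delta)\ge A(\beta)\delta\log(1/\delta)$. This suffices without
(R), since the binary entropy is at most $2\delta\log(1/\delta)$ on $(0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
By Theorem~\ref{thm:border}(a), Proposition~\ref{prop:upper} and the
monotonicity of $s_N$, it is enough to show $\Theta_\beta(\delta)\ge2\delta$
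on $(0,1/2]$ for $\beta=2/\sqrt c$. All constants below are absolute. By
\eqref{eq:class},
\[
 \frac{b_d}2\ge\frac2{d(d-1)}-\frac4{d^3}+2Ld^{-7/3},\qquad
 b_d^{3/2}\le C\bigl(d^{-3}+L^{3/2}d^{-7/2}\bigr).
\]
Let $L\ge4$, and keep only the terms with $d\ge t:=\sqrt L\,\delta^{-2/3}$ in
\eqref{eq:Theta}. Their negative contributions add up to at most
$C(t^{-2}+L^{3/2}t^{-5/2})\le CL^{1/4}\delta^{4/3}$. Equations
\eqref{eq:soliton} and \eqref{eq:kappa} give
\[
 \Theta_\beta(\delta)-2\delta\ge C^{-1}L\max(t,1/\delta)^{-4/3}
 -\min(2\delta,t\delta^2)-CL^{1/4}\delta^{4/3}.
\]
If $t\le1/\delta$, the right side is at least
$(C^{-1}L-\sqrt L-CL^{1/4})\delta^{4/3}$. If $t>1/\delta$, the first term
equals $C^{-1}L^{1/3}\delta^{8/9}$, and the right side is at least
$(C^{-1}L^{1/3}-2-CL^{1/4})\delta$. Both are positive for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Keeping the terms with $d\ge\delta^{-2/3}$ and using \eqref{eq:soliton} gives
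$\Theta_\beta(\delta)\ge(\beta^2c/2-o(1))\delta$ as $\delta\downarrow0$. Hence
$\Theta_\beta(\delta)\ge2\delta$ on some interval $[0,\delta_0]$ that does not
depend on $\eps_1$.

Let $\sigma^*$ maximize the unary term in \eqref{eq:model}. With probability
tending to one, the other two terms are bounded by $CN$ in supremum norm, by
the law of large numbers and a Gaussian union bound. Also with probability
tending to one, reversing any set of at least $\delta_0N/2$ spins of
$\sigma^*$ lowers the unary term by at least $\sqrt{\eps_1}N/C$. Here $C$ does
not depend on $\eps_1$. The Gibbs mass outside the ball of radius
$\delta_0N/2$ around $\sigma^*$ is then at most
$2^N\exp(\beta N(2C-\sqrt{\eps_1}/C))$. This tends to zero for large $\eps_1$,
and the last assertion of Proposition~\ref{prop:upper} applies.
\end{proof}

\section{Condensation}\label{sec:cond}

We now work under the assumptions of Theorem~\ref{thm:cond}. Write
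$\sigma\triangle\tau$ for the set of sites where two configurations differ.
We first show that two replicas are either equal or macroscopically apart.

\begin{lemma}[A gap at small distances]\label{lem:gap}
For each $\eta\in(0,1)$ there is $\delta>0$ such that
\[
 \limsup_N\E\la\one\{0<|\sigma^1\triangle\sigma^2|\le\delta N\}\ra\le\eta.
\]
\end{lemma}
\begin{proof}
Let $V(A,A')$ be the sum of $\eps(a)$ over the REM clauses meeting both $A$ and
$A'$. Put $v_k=N(k/N)^{\alpha-1}$ and $e_k=k\log(eN/k)$. Then
$v_k/e_k\to\infty$ as $k/N\to0$, and $\sum_{1\le k\le N}e^{-e_k}\to0$.

For $|A|=|A'|=k$, the mean of $V(A,A')$ is between two constant multiples of
$v_k$. Indeed, a clause of arity $d$ meets $A$ with probability at most
$\min(1,dk/N)$, and for $d\ge2N/k$ it meets both sets with probability bounded
below. Apply the Chernoff bound for Poisson sums of bounded terms, together
with \eqref{eq:W} and a union bound over at most $e^{2e_k}$ pairs. For some
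$C\ge1$ and $\delta_1>0$, with probability tending to one,
\begin{equation}\label{eq:good}
 v_k/C\le V(A,A')\le Cv_k,\qquad W(A)\le Ce_k
 \qquad\text{whenever }1\le|A|=|A'|=k\le\delta_1N.
\end{equation}

Fix all the disorder except the REM tables, and assume \eqref{eq:good}. Let
$\E_\sigma$ and $\P_\sigma$ refer to the joint law of $X$ and $\sigma^2$ given
$\sigma^1=\sigma$. This conditioning reweights the Gaussian vector $X$ by
$G_N(\sigma)$, which is a log-concave function of $X$. By the Brascamp--Lieb
inequality \cite{BL}, a log-concave reweighting of a Gaussian measure does not
increase the variance of a linear functional. Apply this to
$\ell=X(\sigma\oplus A)-X(\sigma)$ under each weight $G_N(\sigma)e^{t\ell}$
and integrate twice in $t$:
\[
 \E_\sigma e^{t\ell}\le\exp\bigl(t\E_\sigma\ell+t^2V(A,A)\bigr).
\]
Gaussian integration by parts gives
\[
 \E_\sigma\ell=-\beta\sum_{a\text{ meeting }A}\eps(a)
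 \Bigl(\P_\sigma(\sigma^2_{\partial a}\ne\sigma_{\partial a})
 +\P_\sigma(\sigma^2_{\partial a}=(\sigma\oplus A)_{\partial a})\Bigr)
 \le-\beta\E_\sigma V(A,\sigma\triangle\sigma^2).
\]

Let $k_*$ be the largest integer with
$\P_\sigma(|\sigma\triangle\sigma^2|\ge k_*)\ge\eta$. If
$1\le|A|=k\le\min(k_*,\delta_1N)$, then \eqref{eq:good} and the monotonicity of
$V$ give $\E_\sigma\ell\le-\beta\eta v_k/C$. For $0\le t\le\beta$,
\[
 G_N(\sigma\oplus A)\le\min\bigl(1,e^{\beta(\ell+W(A))}\bigr)
 \le e^{t(\ell+W(A))}.
\]
Taking $t=\beta\eta/(2C^2)$, we obtain
\[
 \P_\sigma(\sigma^2=\sigma\oplus A)
 \le\exp\Bigl(\beta Ce_k-\frac{\beta^2\eta^2}{4C^3}v_k\Bigr).
\]
For small $\delta$, the sum over $1\le|A|\le\min(k_*,\delta N)$ is at most
$\sum_ke^{-e_k}=o(1)$, uniformly in $\sigma$. Distances greater than $k_*$ have
probability less than $\eta$. Averaging over $\sigma$ and the remaining
disorder proves the lemma.
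\end{proof}

Let $X_d$ be the sum of the REM clauses of arity $d$. Freezing at $\beta_0$
bounds their energy at every lower temperature.

\begin{lemma}[The energy of one arity]\label{lem:energy}
For $\beta>\beta_0$ and fixed $d$, we have
$\E\la(X_d/N-\beta_0\eps_d)_+\ra\to0$.
\end{lemma}
\begin{proof}
Put $\varphi_\beta(t)=(\beta N)^{-1}\log\sum_\sigma e^{\beta(H_N+tX_d)}$. Then
$\varphi_\beta\le\varphi_{\beta_0}$, and
\[
 \E|\varphi_{\beta_0}(0)-\varphi_\beta(0)|
 \le\E\bigl(\varphi_{\beta_0}(0)-N^{-1}\max H_N\bigr)
 \le s_N(\beta_0)/\beta_0\to0.
\]
Fix $t>0$ and condition on everything except the tables of arity $d$. In law,
$(1+t)X_d$ is $X_d$ plus $\sqrt{2t+t^2}$ times an independent copy. By
Jensen's inequality, $\varphi_{\beta_0}(t)-\varphi_{\beta_0}(0)$ has
conditional mean at most $\beta_0\eps_d(t+t^2/2)M_d/N$. Its conditional
variance is $O(M_d/N^2)$ by the Gaussian Poincar\'e inequality. Therefore
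\[
 \E\bigl(\varphi_\beta(t)-\varphi_\beta(0)
 -\beta_0\eps_d(t+t^2/2)\bigr)_+\to0.
\]
For $Y=\beta t(X_d-N\beta_0\eps_d(1+t/2))$, this says that
$\E(\log\la e^Y\ra)_+=o(N)$. Since
$\la Y_+\ra\le\log2+(\log\la e^Y\ra)_+$, the claim follows by letting
$N\to\infty$ and then $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $f_n=\one\{\sigma^1\notin\{\sigma^2,\ldots,\sigma^n\}\}$ and
$r_n=\E\la f_n\ra$. Thus $r_1=1$ and $r_{n+1}=\E\la(1-G_N(\sigma))^n\ra$. Fix
$\eta\in(0,1)$ and take $\delta$ from Lemma~\ref{lem:gap}.

For $|A|>\delta N$, the number of REM clauses of arity $d$ that miss $A$ is
Poisson with mean at most $N(1-\delta)^d$. Choose $d$ so large that this
number exceeds $\eta N$ with probability at most $4^{-N}$. Let $Nq_l$ count
the REM clauses of arity $d$ on which $\sigma^1$ and $\sigma^l$ agree. Then
$q_1=M_d/N\to1$ in $L^1$. A union bound over $A$ and Lemma~\ref{lem:gap} give
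\[
 \E\la f_nq_{n+1}\ra
 \le\E\la f_n\one\{\sigma^{n+1}=\sigma^1\}\ra+2\eta+o(1)
 =r_n-r_{n+1}+2\eta+o(1).
\]
By Gaussian integration by parts,
\[
 \frac{\E\la f_nX_d(\sigma^1)\ra}{N\beta\eps_d}
 =\E\Bigl\la f_n\Bigl(\sum_{l\le n}q_l-nq_{n+1}\Bigr)\Bigr\ra
 \ge r_n-n(r_n-r_{n+1}+2\eta)-o(1).
\]
Lemma~\ref{lem:energy} bounds the left side by $(\beta_0/\beta)r_n+o(1)$.
Since $\eta$ is arbitrary,
\[
 \limsup_Nr_{n+1}\le\Bigl(1-\frac{1-\beta_0/\beta}n\Bigr)\limsup_Nr_n.
\]
This proves \eqref{eq:cond}, and the case $n=1$ is the bound on
$\E\sum_\sigma G_N(\sigma)^2$. At most $n$ configurations have weight greater
than $1/(n+1)$, and the others have expected total mass at most $er_{n+1}$.
The product in \eqref{eq:cond} tends to zero as $n\to\infty$, which proves the
last assertion.
\end{proof}

\end{document}
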